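# The Largest Step Size for Model-Free Optimization with Stored Cost Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

A model-free method can keep the last cost sample seen along each perturbation direction and descend along the gradient estimate built from the whole table. We ask how large its step size can be when the table holds central differences and one random coordinate out of $n$ is resampled per iteration. Let $L$ be the Lipschitz constant of the gradient and $L_c\le L$ its coordinatewise counterpart. Without memory the limit is of order $1/(nL_c)$, whereas existing guarantees for the stored table stop at order $1/(nL)$. We prove that, for strongly convex costs, the true limit is the geometric mean $1/(n\sqrt{LL_c})$, up to absolute constants. Below it, the method converges linearly up to the finite-difference error. Above it, in high dimension and for small strong convexity parameter, there is a cost on which the iterates diverge exponentially in mean square. Quadratic costs cannot reveal this limit, because on them the threshold is $(1+o(1))/(nL_c)$.

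## 1 Introduction

When a cost can only be evaluated, it is tempting to reuse old evaluations. Carnevale and Notarstefano [2025] store one sample per perturbation direction and move along an estimate formed from all of them, in the spirit of the stochastic average gradient method of Schmidt et al. [2017]. Their analysis concerns sufficiently small step sizes, and they suggest random selection of the directions as an extension. With central differences and random selection, their estimate is the one used by Veprikov et al. [2024]. With exact partial derivatives, their recursion is a biased version of SEGA (Hanzely et al. [2018]) and a special case of EF21 (Richtárik et al. [2021]). The EF21 analysis gives the best guarantee known to us: a step size of order $1/(nL)$, and $O(nL/\mu)$ iterations to halve the error on a $\mu$-strongly convex cost. The recent analysis of a cyclic variant by Liang et al. [2026] also ties the step size to the smoothness constant and the staleness. By contrast, randomized coordinate descent uses each sample once and needs only $O(nL_c/\mu)$ iterations (Nesterov [2012]). Since $L/L_c$ can be as large as $n$, these results leave open what the memory gains or loses.

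We show that the answer lies between the two known scales. Step sizes of order $1/(n\sqrt{LL_c})$ are always admissible, which improves the guarantee above by the factor $\sqrt{L/L_c}$. This order cannot be exceeded, so in the worst case storing the samples is slower than discarding them by the same factor. The obstruction is nonlinear: on quadratic costs we locate the threshold within a factor $1+O(1/n)$, and $L$ plays no role in it. The convergence proof evaluates a Moreau envelope at an extrapolated point, a device of Mai and Johansson [2020] that builds on Davis and Drusvyatskiy [2019]. The divergence proof prescribes a rotating trajectory and realizes it by convex interpolation, as Goujaud et al. [2023] did for the heavy-ball method (see also Lessard et al. [2016]). In our construction the trajectory is powered by the sampling noise of the table.

Section 2 describes the setting and Section 3 states the results. Section 4 proves them from four lemmas, whose proofs are in Appendix A. Section 5 applies them to regression.

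**Notation** The canonical basis of $\mathbb R^n$ is $e_1,\dots,e_n$, and $x^i$ is the $i$-th entry of $x$. We write $\|x\|_M^2=x^\top Mx$. The imaginary unit is $\mathrm i$, and $\mathbb C$ is identified with $\mathbb R^2$ through $\langle a,b\rangle=\operatorname{Re}(\bar ab)$.

## 2 Problem Setup

We minimize a cost $\ell:\mathbb R^n\to\mathbb R$, with $n\ge2$, from the following class.

**Assumption 1.** *The cost $\ell$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient. Each map $\tau\mapsto\partial_i\ell(\theta+\tau e_i)$ is $L_c$-Lipschitz. The constants satisfy $0<\mu\le L_c\le L\le nL_c$.* □

The inequalities between $L$ and $L_c$ always hold for the smallest valid constants. The minimizer is $\theta_*$, and $\ell_*:=\ell(\theta_*)$.

### 2.1 Gradient Estimation Technique

The perturbation directions are $\pm e_1,\dots,\pm e_n$, with amplitude $\epsilon>0$. They define the estimate

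$$\hat g^i(\theta):=\frac{\ell(\theta+\epsilon e_i)-\ell(\theta-\epsilon e_i)}{2\epsilon}.$$

Both first-order Taylor remainders lie in $[0,L_c\epsilon^2/2]$. Hence

$$\|\hat g(\theta)-\nabla\ell(\theta)\|_\infty\le L_c\epsilon/4. \tag{1}$$

## 3 Averaged Model-Free Algorithm with Random Sampling

### 3.1 Algorithm Description

At iteration $t$, an index $i_t$ is drawn uniformly from $\{1,\dots,n\}$, independently of the past. The two samples $\ell(x_t\pm\epsilon e_{i_t})$ overwrite the stored ones. Let $h_t$ collect the difference quotients of the stored pairs. Algorithm 1 of Carnevale and Notarstefano [2025] then reads

$$h_{t+1}=h_t+\big(\hat g^{i_t}(x_t)-h_t^{i_t}\big)e_{i_t},\qquad x_{t+1}=x_t-\gamma h_{t+1}, \tag{2}$$

with arbitrary $x_0,h_0\in\mathbb R^n$.

An entry stays in the table for $n$ iterations on average, so its expected total weight is $\Gamma:=n\gamma$. The memoryless counterpart applies this weight at once: $x_{t+1}=x_t-\Gamma\hat g^{i_t}(x_t)e_{i_t}$. With $\Gamma=1/L_c$ and exact partial derivatives, it contracts the expected optimality gap by $1-\mu/(nL_c)$ per iteration (Nesterov [2012]).

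### 3.2 Convergence and Divergence Properties

**Theorem 1.** *Let Assumption 1 hold and let $0<\gamma\le 1/(80n\sqrt{LL_c})$. Then, for all $t$,*

$$\mathbb E[\ell(x_t)-\ell_*]\le\Big(1-\frac{\gamma\mu}{8}\Big)^t\Big(2(\ell(x_0)-\ell_*)+\Gamma\|h_0\|^2\Big)+\frac{nL_c^2\epsilon^2}{\mu}.\qquad\square$$

The next theorem shows that only the constant in this step size can be improved.

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. For all $L\ge L_c>0$ there are $\bar\mu,\bar n,c>0$ such that, whenever $0<\mu\le\bar\mu$, $n\ge\bar n$, and*

$$\frac{C_0}{n\sqrt{LL_c}}\le\gamma\le\frac{2}{nL_c},$$

*some cost satisfying Assumption 1 admits, for every $\epsilon>0$, an initialization with $x_0\ne\theta_*$ and*

$$\mathbb P\Big(\|x_t-\theta_*\|\ge\tfrac12e^{t/(2n)}\|x_0-\theta_*\|\ \text{ for all }t\le nT\Big)\ge(1-e^{-cn})^T$$

*for all $T\in\mathbb N$. Moreover, $\mathbb E\|x_t-\theta_*\|^2\to\infty$ exponentially.* □

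Quadratic costs cover the remaining, larger step sizes. They have a different threshold.

**Theorem 3.** *If $\ell$ is quadratic, Assumption 1 holds, and $0<\gamma L_c\le1/(n+\frac12)$, then $\sum_t\mathbb E\|x_t-\theta_*\|^2<\infty$ for every initialization. If $\gamma L_c>1/(n-\frac12)$, then $\mathbb E\|x_t\|^2$ is unbounded for $\ell=\frac{L_c}2\|\cdot\|^2$, $x_0\neq0$, and $h_0=0$.* □

Call $\gamma$ *safe* for $(n,\mu,L,L_c,\epsilon)$ if $\sup_t\mathbb E\|x_t\|^2<\infty$ for every cost satisfying Assumption 1 and every initialization.

**Corollary 1.** *Fix $L\ge L_c$, and let $n$ be large and $\mu$ small enough. Every $\gamma\le1/(80n\sqrt{LL_c})$ is safe, and no $\gamma\ge C_0/(n\sqrt{LL_c})$ is safe. For every safe $\gamma$, some admissible cost and some initialization with $x_0\ne\theta_*$ give*

$$\|\mathbb Ex_t-\theta_*\|\ge\Big(1-\frac{2C_0\mu}{n\sqrt{LL_c}}\Big)^t\|x_0-\theta_*\|\quad\text{for all }t.\qquad\square$$

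Thus the best worst-case linear rate of (2) is $1-\Theta\big(\mu/(n\sqrt{LL_c})\big)$.

## 4 Analysis

The conditional mean of (2) is a heavy-ball iteration with momentum $1-1/n$. When $\Gamma L\gg1$, directions of high curvature oscillate faster than the table is refreshed. The entries are then recorded at unrelated phases, and they act as noise of size $\|\nabla\ell\|$ in all directions.

Section 4.1 bounds the effect of this noise. Sections 4.2–4.4 build a cost on which the noise expands a subspace of low curvature, while the expansion drives the fast oscillation that produces the noise. Section 4.5 proves the results of Section 3.2.

**Remark 1.** *Random sampling is essential to Theorem 1. Under the cyclic order, every $\gamma\ge\pi^2/(nL)$ diverges on some admissible quadratic cost once $\mu$ is small enough.*

To see this, take $\ell(x)=\frac L{4n}(\sum_ix^i)^2$. The sum $y_t=\sum_ix_t^i$ obeys $y_{t+1}=y_t-\vartheta\sum_{l=0}^{n-1}y_{t-l}$ with $\vartheta=\gamma L/(2n)$, and $h_0$ encodes an arbitrary history. The characteristic roots $e^s$ differ from $1$ and solve $2\cosh s-2+\vartheta(1-e^{-ns})=0$. A root with $s=\mathrm i\phi$ occurs exactly when $e^{\mathrm in\phi}=-1$ and $\vartheta=2\sin^2(\phi/2)$. There, $ds/d\vartheta=2/(n\vartheta-2\mathrm i\sin\phi)$ has positive real part. All crossings of the unit circle are therefore outward, and the recursion is exponentially unstable for $\vartheta>2\sin^2(\pi/(2n))$. By continuity of the eigenvalues of the $n$-step map, this persists after adding $\frac\mu2\|x\|^2$ with $\mu$ small. □

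### 4.1 A Lyapunov Function

Set $\nu:=2(n-1)\gamma$, $\alpha:=2(2n-1)\gamma$, and $\beta:=\Gamma^2L_c$. With the Moreau envelope $\ell_\alpha(y):=\min_w\{\ell(w)+\|y-w\|^2/(2\alpha)\}$, define

$$V(x,h):=\ell(x)+\ell_\alpha(x-\nu h)-2\ell_*+11\beta\|h\|^2 .$$

The envelope plays the role of a kinetic energy, but it inherits the coordinatewise constant $L_c$.

**Lemma 1.** *Under the hypotheses of Theorem 1,*

$$\mathbb E[V(x_{t+1},h_{t+1})\mid x_t,h_t]\le(1-\gamma\mu/8)V(x_t,h_t)+\gamma nL_c^2\epsilon^2/8.\qquad\square$$

See Appendix A.2 for the proof.

### 4.2 A Convex Cost Built Around a Spiral

In Sections 4.2–4.4 we normalize $\gamma=1/n$. We use a small absolute constant $\eta>0$ and an integer $J\ge J_0(\eta)$, and we set $K:=\lceil\eta4^J\rceil$. For $j=1,\dots,J$, let

$$\omega_j:=2^j,\qquad\sigma_j:=1+\mathrm i\omega_j,\qquad\kappa_j:=\omega_j^2+\tfrac14,$$

$$\zeta_j:=-\sigma_j^2-\sigma_j=\omega_j^2-2-3\mathrm i\omega_j,\qquad c_j:=\kappa_j-\zeta_j=\tfrac94+3\mathrm i\omega_j .$$

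Given $E>0$, put $E_J:=E$ and $E_j:=E\omega_j^{-1/2}$ for $j<J$, so that $\sum_jE_j\le4E$. Let $a_j:=\sqrt{E_j}/\omega_j$ and $\lambda:=\frac14+\sum_ja_j^2\operatorname{Re}(c_j\sigma_j)$. For $q\in\mathbb C^J$ and $r>0$, define

$$F(q,r):=\frac\lambda2r^2+\sum_{j=1}^J\Big(\frac{\kappa_j}2|q_j|^2-a_j\operatorname{Re}\big(\bar q_jc_jr^{\sigma_j}\big)\Big).$$

Mode $J$ will produce the noise. The lower modes serve only to make a convex extension possible.

The map $\mathcal T_\tau(q,r):=((e^{\sigma_j\tau}q_j)_j,e^\tau r)$ satisfies $F\circ\mathcal T_\tau=e^{2\tau}F$. Along the spiral $X(\tau):=\mathcal T_\tau(a,1)$, we have

$$\nabla F(X(\tau))=\big((\zeta_ja_je^{\sigma_j\tau})_j,\ e^\tau/4\big). \tag{3}$$

At $X(0)$, the value and the squared gradient norm are

$$F_0=\tfrac18-\sum_j|\sigma_j|^2a_j^2,\qquad G_0=\tfrac1{16}+\sum_j|\zeta_j|^2a_j^2 .$$

We fix $E$ by the balance condition

$$\tfrac43G_0+4F_0=\tfrac{27}2K. \tag{4}$$

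The left side is affine in $E$, with intercept $\frac7{12}$ and slope $\frac434^J(1+o(1))$. Hence, as $J\to\infty$,

$$E\to\tfrac{81}8\eta,\qquad\frac{|\zeta_J|^2a_J^2}K\to\frac{81}8,\qquad\sum_{j<J}\frac{|\zeta_j|^2a_j^2}K\to0. \tag{5}$$

We now embed $F$ in $\mathbb R^n$. Form $m:=\lfloor n/K\rfloor$ blocks of $K$ coordinates, and call the other coordinates leftover. Let $P$ be the orthogonal projector that replaces each entry by the mean of its block and sets the leftover entries to zero. Choose $2J+1$ orthonormal zero-sum vectors in $\mathbb R^K$. Repeating each of them in every block and dividing by $\sqrt m$ gives orthonormal vectors $u_1,\dots,u_{2J+1}\in\ker P$. Set

$$q_j(x):=\langle u_{2j-1},x\rangle+\mathrm i\langle u_{2j},x\rangle,\qquad r(x):=\|Px\|.$$

Finally, let $k:=\partial_rF/r$, and define the tube

$$\mathcal N_\delta:=\{(q,r):r>0,\ |q_jr^{-\sigma_j}-a_j|<\delta\text{ for all }j\}.$$

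**Lemma 2.** *For $\eta$ small and $J\ge J_0(\eta)$, there is $\delta>0$ such that $0<k<0.3$ on $\mathcal N_\delta$ and the following holds for all $n\ge K$. There is a differentiable convex function $f:\mathbb R^n\to\mathbb R$, depending only on $(q(x),Px)$, with $\nabla f(0)=0$ and*

$$f(x)=F(q(x),r(x))\quad\text{whenever }(q(x),r(x))\in\mathcal N_\delta .$$

*The global and coordinatewise Lipschitz constants of $\nabla f$ are at most $48\kappa_J$ and $12/K+48\kappa_J/m$.* □

See Appendix A.3 for the proof. For large $n$, the product of the two constants is $O(1/\eta)$, uniformly in $J$.

### 4.3 Reduced System Analysis

We summarize a state $(x,h)$ by $Y:=(q,v,R,S,U,N)$, where

$$q=q(x),\quad v=q(h),\quad R=\|Px\|^2,\quad S=\langle Px,Ph\rangle,\quad U=\|Ph\|^2,\quad N=\|h\|^2 .$$

Section 4.4 shows that, in the time $\tau=t/n$, these statistics follow the reduced system

$$\begin{aligned}
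\dot q&=-v, & \dot v&=\nabla_qF-v, & \dot N&=G-N,\\
\dot R&=-2S, & \dot S&=kR-S-U, & \dot U&=2kS-2U+\Xi/K .
\end{aligned} \tag{6}$$

Here $F$, $k$, and $G:=\|\nabla F\|^2$ are evaluated at $(q,r)$ with $r=\sqrt R$. The noise intensity $\|\nabla f(x)-h\|^2$ appears as

$$\Xi:=G+N-2\big(\langle\nabla_qF,v\rangle+kS\big)=G+N+2\dot F .$$

Extend $\mathcal T_\tau$ to $Y$ by multiplying $q_j,v_j$ by $e^{\sigma_j\tau}$ and $R,S,U,N$ by $e^{2\tau}$. This map commutes with the vector field (6). By (3) and (4), $\tau\mapsto\mathcal T_\tau Y_*$ solves (6) for

$$Y_*:=\big(a,\ (-\sigma_ja_j)_j,\ 1,\ -1,\ \tfrac{13}4,\ G_0/3\big).$$

Along this solution, $r=e^\tau$. By symmetry, the normalized state $Z:=\mathcal T_{-\log r}Y$ obeys an autonomous system on $\{R=1\}$ with equilibrium $Y_*$.

**Lemma 3.** *For $\eta$ small and $J\ge J_0(\eta)$, the equilibrium $Y_*$ of the normalized system is locally exponentially stable.* □

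See Appendix A.4 for the proof. From now on, $\eta$ and $J_0$ are fixed so that Lemmas 2 and 3 apply.

### 4.4 Tracking the Reduced System

Run (2) with $\gamma=1/n$ on $\ell=f+\frac\mu2\|\cdot\|^2$. Given $\delta_1,\Lambda>0$, call $(x,h)$ *good* if its leftover entries vanish and, with $r=r(x)$,

$$r\ge n\epsilon,\qquad\|Z-Y_*\|\le\delta_1,\qquad\max\{\|x\|_\infty,\|h\|_\infty\}\le\Lambda r/\sqrt n .$$

**Lemma 4.** *There are $\delta_1,\Lambda,\mu_J,n_J,\bar c>0$ and an integer $T_0\ge4$, depending only on $J$, such that the following holds for $n\ge n_J$, $0<\mu\le\mu_J$, and $\epsilon>0$. There is a good state with $\|x\|\le\frac32r(x)$. From any good state, with probability at least $1-e^{-\bar cn}$, the state at time $nT_0$ is good and*

$$r(x_t)\ge0.9\,e^{0.9t/n}\,r(x_0)\quad\text{for all }t\le nT_0.\qquad\square$$

See Appendix A.5 for the proof.

### 4.5 Proofs of the Main Results

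**Proof of Theorem 1.** We have $V\ge\ell(x)-\ell_*$. Choosing $w=x$ in the envelope gives $\ell_\alpha(x-\nu h)\le\ell(x)+\frac\Gamma2\|h\|^2$. Since $11\beta\le\Gamma/2$, we obtain $V(x_0,h_0)\le2(\ell(x_0)-\ell_*)+\Gamma\|h_0\|^2$. Iterating Lemma 1 proves the claim. □

**Proof of Theorem 2.** Let $C_1:=50/\eta$ and $C_0:=C_14^{J_0}$. Take the largest $J$ with $C_14^J\le\Gamma L$. Since $\Gamma L\ge\Gamma\sqrt{LL_c}\ge C_0$, we have $J\ge J_0$ and

$$C_14^{-J}<\frac{4C_1^2}{\Gamma L}\le\Gamma L_c .$$

Set $\ell:=f/\Gamma+\frac\mu2\|\cdot\|^2$, so that $\theta_*=0$. By Lemma 2, for large $n$ and small $\mu$, the two smoothness constants of $\Gamma\ell$ are at most $C_14^J$ and $C_14^{-J}$. Thus Assumption 1 holds.

The iterates $x_t$ are those of (2) with cost $\Gamma\ell$, step size $1/n$, and table $\Gamma h_t$. Hence Lemma 4 applies. Since $\Gamma\le2/L_c$, only finitely many $J$ occur, and $\bar\mu,\bar n,c$ can be chosen independently of $\gamma$.

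Start from the good state of Lemma 4 and apply the lemma to $T$ consecutive epochs of length $nT_0$. All succeed with probability at least $(1-e^{-cn})^T$. Since $0.9e^{0.9T_0}\ge e^{0.8T_0}$, on this event

$$\|x_t\|\ge r(x_t)\ge0.9e^{0.8t/n}r(x_0)\ge\tfrac12e^{t/(2n)}\|x_0\|\qquad(t\le nT).$$

Enlarging $\bar n$ so that $e^{-cn}\le\frac12$ gives $\mathbb E\|x_t\|^2\ge\frac18(e/2)^{t/n}\|x_0\|^2$. □

**Proof of Theorem 3.** Translate $\theta_*$ to the origin. Let $A$ be the Hessian and $D$ its diagonal part. Central differences are exact on quadratics. With $d:=Ax-h$, one iteration gives

$$h_+=h+d^ie_i,\qquad d_++\gamma Ah_+=d-d^ie_i=:\bar d. \tag{7}$$

Define $W:=\langle d,d+\gamma Ah\rangle+\gamma(n-\frac12)\|h\|_A^2$. By (7),

$$W_+=\|\bar d\|^2-\gamma\langle\bar d,Ah_+\rangle+\gamma(n-\tfrac12)\|h_+\|_A^2 .$$

Averaging over $i$ yields

$$\begin{aligned}
n\,\mathbb E\|\bar d\|^2&=(n-1)\|d\|^2,\\
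n\,\mathbb E\langle\bar d,Ah_+\rangle&=(n-1)\langle d,Ah\rangle+\|d\|_A^2-\|d\|_D^2,\\
n\,\mathbb E\|h_+\|_A^2&=n\|h\|_A^2+2\langle d,Ah\rangle+\|d\|_D^2 .
\end{aligned}$$

The terms in $\langle d,Ah\rangle$ cancel in the increment of $W$, leaving

$$n\,(\mathbb EW_+-W)=-d^\top\big(I+\gamma A-\gamma(n+\tfrac12)D\big)d. \tag{8}$$

Also, by (7) and invertibility of $A$, summability of $\mathbb E\|d_t\|^2$ implies that of $\mathbb E\|h_t\|^2$ and of $\mathbb E\|x_t\|^2$.

Suppose $\gamma L_c(n+\frac12)\le1$. The matrix in (8) is then at least $\gamma\mu I$. Moreover $\gamma L\le1$, so

$$W=\big\|d+\tfrac\gamma2Ah\big\|^2+\gamma(n-\tfrac12)\|h\|_A^2-\tfrac{\gamma^2}4\|Ah\|^2\ge0 .$$

Summing (8) proves the first claim.

In the second case, the matrix in (8) is a negative multiple of $I$, and $W_0>0$. If $\mathbb E\|d_t\|^2$ were summable, then $\mathbb EW_t\to0$, contradicting $\mathbb EW_t\ge W_0$. Hence $\mathbb EW_t\to\infty$. Since $\gamma h_t=x_{t-1}-x_t$, the sequence $\mathbb E\|x_t\|^2$ is unbounded. □

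**Proof of Corollary 1.** The statements on safety follow from Theorems 1–3. On $\ell=\frac\mu2\|\cdot\|^2$, the mean of (2) is a linear system with characteristic polynomial $(z-1)(z-1+1/n)+\gamma\mu z/n$. For safe $\gamma$ and small $\mu$, we have $4\Gamma\mu\le1$. The polynomial is then nonpositive at $1-2\gamma\mu$ and positive at $1$. Initialize along an eigenvector for the root between these points. □

## 5 Regression Scenarios

Consider data whose features have unit mean square. Let $\lambda_1\in[1,n]$ be the top eigenvalue of their second-moment matrix, and use the regularizer $\frac12\|\theta\|^2$.

For logistic regression, Assumption 1 holds with $L_c=5/4$ and $L=1+\lambda_1/4$. With strongly correlated features, $\lambda_1$ is of order $n$. Theorem 1 then raises the guaranteed step size from order $n^{-2}$ to order $n^{-3/2}$. For ridge regression, $L_c=2$, and Theorem 3 allows $\gamma=1/(2n+1)$ whatever the correlations are.

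Corollary 1 does not contradict the two-point experiments of Carnevale and Notarstefano [2025]. There, both methods run with the same $\gamma$, and the baseline uses a random unit direction without a factor $n$. Its expected step is therefore about $n$ times shorter than $\gamma\nabla\ell$.

## 6 Conclusions

With random paired sampling, the largest safe step size for the stored-sample method is of order $1/(n\sqrt{LL_c})$. This improves the earlier guarantee by $\sqrt{L/L_c}$ and falls short of the memoryless method by the same factor. Quadratic costs miss the limit entirely.

The divergence result uses a non-explicit constant $C_0$, a chosen initial table, and $n$ and $1/\mu$ large in terms of $L$ and $L_c$. It remains open whether the same instability occurs when $L/L_c$ is comparable with $n$, or for logistic regression. We have not treated the variant that takes a single sample per iteration.

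## A Technical Appendices

### A.1 Preliminaries on Convex Extension

We use the following theorem of Azagra et al. [2018], written after a linear change of variables. For finite sets, see Taylor et al. [2017].

**Theorem 4.** *Let $\mathcal S$ be any nonempty subset of a Euclidean space and let $M\succ0$. Suppose that numbers $f(x)$ and vectors $g(x)$ satisfy*

$$f(x')-f(x)-\langle g(x),x'-x\rangle\ge\tfrac12\|g(x')-g(x)\|^2_{M^{-1}}\qquad(x,x'\in\mathcal S).$$

*Then $f$ has a differentiable convex extension to the whole space, with $\nabla f=g$ on $\mathcal S$ and $\|\nabla f(x)-\nabla f(x')\|_{M^{-1}}\le\|x-x'\|_M$ everywhere.* □

### A.2 Proof of Lemma 1

The point $\theta+u+\tau e_i$ is the midpoint of $\theta+2u$ and $\theta+2\tau e_i$. Convexity and the two descent inequalities therefore give

$$\ell(\theta+u+\tau e_i)-\ell(\theta)\le\langle\nabla\ell(\theta),u+\tau e_i\rangle+L\|u\|^2+L_c\tau^2. \tag{9}$$

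Let $y:=x-\nu h$, and let $w$ attain the minimum defining $\ell_\alpha(y)$. Set

$$g:=\nabla\ell(x),\qquad p:=\nabla\ell(w)=\frac{y-w}\alpha,\qquad b:=\hat g-g,\qquad\Delta:=\langle g-p,x-w\rangle,$$

where $\hat g=\hat g(x)$. With $d:=\hat g-h$, the increments are

$$x_+-x=-\gamma h-\gamma d^ie_i,\qquad y_+-y=-\gamma h-(2n-1)\gamma d^ie_i .$$

Their means satisfy $n\mathbb E[x_+-x]=-\frac\nu2h-\gamma\hat g$ and $n\mathbb E[y_+-y]=\frac\nu2h-\frac\alpha2\hat g$. By definition of the envelope,

$$\ell_\alpha(y_+)-\ell_\alpha(y)\le\ell(w+y_+-y)-\ell(w).$$

We apply (9) at $x$ and at $w$, take expectations, and multiply by $n$. The first-order terms sum to

$$\begin{aligned}
-\tfrac\nu2\langle g-p,h\rangle-\tfrac\alpha2\langle p,\hat g\rangle-\gamma\langle g,\hat g\rangle
&\overset{(a)}=-\tfrac12\Delta-\tfrac\alpha2\langle p,p+b\rangle-\gamma\langle g,g+b\rangle\\
&\overset{(b)}\le-\tfrac12\Delta-\tfrac34\Gamma\|p\|^2+\Gamma\|b\|^2 .
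\end{aligned}$$

Step (a) substitutes $\nu h=x-w-\alpha p$. Step (b) uses Young's inequality, $\alpha\ge3\Gamma$, and $\alpha+\gamma\le4\Gamma$.

Since $L\le nL_c$, the second-order terms sum to at most

$$\beta(2\|h\|^2+4\|d\|^2)\le\beta(10\|h\|^2+8\|\hat g\|^2).$$

Furthermore, $n(\mathbb E\|h_+\|^2-\|h\|^2)=\|\hat g\|^2-\|h\|^2$. Cocoercivity gives $\|g-p\|^2\le L\Delta$, and hence $\|\hat g\|^2\le2\|p\|^2+4L\Delta+4\|b\|^2$. Using $\beta L\le1/6400$ and $\beta\le\Gamma/80$, we obtain

$$\begin{aligned}
n(\mathbb EV_+-V)&\le-\tfrac12\Delta-\tfrac34\Gamma\|p\|^2-\beta\|h\|^2+19\beta\|\hat g\|^2+\Gamma\|b\|^2\\
&\le-\tfrac14\Delta-\tfrac14\Gamma\|p\|^2-\beta\|h\|^2+2\Gamma\|b\|^2 .
\end{aligned} \tag{10}$$

Strong convexity gives $\ell(w)-\ell_*\le\|p\|^2/(2\mu)$ and $\mu\|x-w\|^2\le\Delta$. Therefore

$$\ell(x)-\ell(w)\le\Delta+\langle p,x-w\rangle\le\tfrac32\Delta+\frac{\|p\|^2}{2\mu}.$$

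Since $\ell_\alpha(y)=\ell(w)+\frac\alpha2\|p\|^2$ and $\alpha\mu\le1$, it follows that

$$V\le\tfrac32\Delta+\tfrac2\mu\|p\|^2+11\beta\|h\|^2 .$$

As $\Gamma\mu\le1/80$, the right side of (10) is at most $-\Gamma\mu V/8+2\Gamma\|b\|^2$. The bound (1) completes the proof. □

### A.3 Proof of Lemma 2

Implied constants in this proof are absolute. By (5), $E$ can be made as small as needed. Let $H$ act as $\kappa_j$ on $q_j$ and as $\frac14$ on $r$. Define

$$\mathcal I(\xi,\xi'):=F(\xi')-F(\xi)-\langle\nabla F(\xi),\xi'-\xi\rangle-\tfrac1{96}\|\nabla F(\xi')-\nabla F(\xi)\|^2_{H^{-1}} .$$

Applying $\mathcal T_\tau$ to both arguments multiplies $\mathcal I$ by $e^{2\tau}$.

*Step 1: nearby points.* At $X(0)$, the $q$-block of $\nabla^2F$ equals that of $H$. The other entries are

$$\partial_r\nabla_{q_j}F=-a_jc_j\sigma_j=O\big(\sqrt{\kappa_jE_j}\big),\qquad\partial_r^2F=\tfrac14+\tfrac94\sum_j|\sigma_j|^2a_j^2 . \tag{11}$$

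Thus $H^{-1/2}\nabla^2F\,H^{-1/2}=I+O(\sqrt E)$ at this point, and $\frac12H\preceq\nabla^2F\preceq2H$ on a ball around it. For pairs in that ball,

$$\mathcal I\ge\big(\tfrac14-\tfrac4{96}\big)\|\xi'-\xi\|_H^2\ge0 .$$

*Step 2: points of the spiral.* Set

$$\rho(\tau):=(e^\tau-1)^2+\sum_jE_j|e^{\sigma_j\tau}-1|^2,\qquad I_j:=\int_0^\tau\overline{(e^{\sigma_jt}-1)}\,\sigma_je^{\sigma_jt}\,dt .$$

Note that $\operatorname{Re}I_j=\frac12|e^{\sigma_j\tau}-1|^2$ and $\operatorname{Re}\zeta_j\ge\omega_j^2/2$. Integrating (3), the first three terms of $\mathcal I(X(0),X(\tau))$ equal

$$\tfrac18(e^\tau-1)^2+\sum_ja_j^2\operatorname{Re}(\bar\zeta_jI_j)\ \ge\ \tfrac18\rho(\tau)-\mathcal E,\qquad\mathcal E:=3\sum_j\frac{E_j|I_j|}{\omega_j}.$$

Bounding the integrands gives $\mathcal E=O(E\min\{|\tau|,\omega_J\tau^2\})$ for $|\tau|\le1$, and $\mathcal E=O(E(e^\tau-1)^2)$ otherwise. Also, $|e^{\sigma_j\tau}-1|\ge\omega_j|\tau|/2$ whenever $\omega_j|\tau|\le1$. We distinguish three cases.

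- If $|\tau|\ge\sqrt E$, the first term of $\rho$ gives $\mathcal E=O(\sqrt E)\rho$.
- If $|\tau|\le1/\omega_J$, the term $j=J$ gives $\mathcal E=O(2^{-J})\rho$.
- Otherwise, some $j<J$ has $\frac12<\omega_j|\tau|\le1$. Its term in $\rho$ is at least $E|\tau|^{1/2}/16$, so $\mathcal E=O(E^{1/4})\rho$.

Hence $\mathcal E\le\rho/16$ for small $\eta$ and large $J$. Since $|\zeta_j|^2\le3\kappa_j\omega_j^2$, the last term of $\mathcal I$ is at least $-\rho/32$. By scaling, any two points of the spiral, with radii $r$ and $r'$, satisfy

$$\mathcal I\ge(r-r')^2/32. \tag{12}$$

*Step 3: a thin tube.* Suppose that every $\mathcal N_\delta$ contains a pair with $\mathcal I<0$. Scale each pair so that its larger radius is $1$, and take a convergent subsequence as $\delta\to0$. One point tends to $X(0)$. The other tends to a point of the spiral or to the origin, where $F$ and $\nabla F$ tend to zero. If both tend to $X(0)$, Step 1 is contradicted. Otherwise, (12) and continuity give a positive limit for $\mathcal I$, again a contradiction.

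So $\mathcal I\ge0$ on some $\mathcal N_\delta$. The function $k$ is invariant under $\mathcal T_\tau$ and equals $\frac14$ on the spiral. Shrinking $\delta$ gives $0<k<0.3$.

*Step 4: extension.* On $\mathbb C^J\times\operatorname{ran}P$, consider $F(q,\|u\|)$ for $(q,\|u\|)\in\mathcal N_\delta$. Its gradient in $u$ is $ku$. Let $M$ act as $48\kappa_j$ on $q_j$ and as $12$ on $u$. For two such points, the left side minus the right side of the condition in Theorem 4 is

$$\mathcal I+k\Big(1-\frac{k'}{12}\Big)\big(\|u\|\|u'\|-\langle u,u'\rangle\big)\ge0 .$$

Theorem 4 gives an extension, which we compose with $x\mapsto(q(x),Px)$. Viewed as a matrix on $\mathbb R^n$, $M$ has norm $48\kappa_J$ and diagonal entries at most $12/K+48\kappa_J/m$. These numbers bound the two Lipschitz constants. Letting $\tau\to-\infty$ in (3) gives $\nabla f(0)=0$. □

### A.4 Proof of Lemma 3

The variable $\mathcal T_{-\tau}Y(\tau)$ obeys an autonomous system with a curve of equilibria through $Y_*$. Let $\mathcal J$ be its Jacobian at $Y_*$. The tangent to this curve lies in the kernel of $\mathcal J$, and the normalized system has as its Jacobian the map induced on the quotient by this tangent. It suffices to show that $0$ is a simple eigenvalue of $\mathcal J$ and that all other eigenvalues have negative real part.

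*Step 1: the characteristic function.* Let $s$ be the eigenvalue variable, $w:=s+\frac32$, and $\chi(z):=z^2+z$. We have $\chi(\sigma_j+s)+\kappa_j=w(w+2\mathrm i\omega_j)$. Hence the $(q,v,N)$ block of $\mathcal J$ has eigenvalues $-\frac32$, $-\frac32\pm2\mathrm i\omega_j$, and $-3$. This block is driven only by $R$.

Take first $s>-1$ real, and a perturbation proportional to $e^{s\tau}$ with $\delta r=1$, that is, $\delta R=2$. The equation $\ddot q+\dot q+\nabla_qF=0$ gives $\delta q_j=a_jQ_j$, where

$$Q_j:=\frac{c_j\sigma_j}{w(w+2\mathrm i\omega_j)} .$$

Using (3) and (11), the resulting variations are

$$\delta k=\sum_ja_j^2\Big(\tfrac94|\sigma_j|^2-\frac{|c_j\sigma_j|^2}{w^2+4\omega_j^2}\Big),\qquad\delta F=\tfrac14+\sum_ja_j^2\operatorname{Re}(\bar\zeta_jQ_j),$$

$$\delta G=\tfrac18+\tfrac12\delta k+2\sum_j|\zeta_j|^2a_j^2B_j,\qquad B_j:=\operatorname{Re}\Big(Q_j\frac{\chi(\sigma_j+s)}{\chi(\sigma_j)}\Big),$$

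and $\delta N=\delta G/(s+3)$. These are rational functions of $s$. For complex $s$, each $\operatorname{Re}$ means the average of the expression and the one obtained by changing the sign of $\omega_j$.

The equations for $R$ and $S$ give

$$\delta S=-(s+2),\qquad\delta U=\tfrac12+\delta k+(s+2)(s+3).$$

The equation for $U$ then becomes $\mathcal D(s)=0$, where

$$\mathcal D(s):=(s+3)^3+(s+6)\,\delta k-\frac1K\Big(\frac{s+4}{s+3}\,\delta G+2(s+2)\,\delta F\Big).$$

The eliminations of $\delta S$ and $\delta U$ have constant pivots. By the Schur complement formula, $\det(sI-\mathcal J)$ is a nonzero constant times $\mathcal D(s)$ times the characteristic polynomial of the $(q,v,N)$ block. In $\operatorname{Re}s\ge-1$, the eigenvalues of $\mathcal J$ are therefore the zeros of $\mathcal D$, with multiplicity. In particular, $\mathcal D(0)=0$.

*Step 2: uniform estimates.* Let $\operatorname{Re}s\ge-1$ and $\langle s\rangle:=1+|s|$. Implied constants are absolute. Each of $|w|$ and $|w\pm2\mathrm i\omega_j|$ is at least $\frac12$. Of any two of them, one is at least $\omega_j$. If $|s|\le\omega_j$, then both $|w\pm2\mathrm i\omega_j|\ge\omega_j$. It follows that

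$$Q_j=O(\omega_j),\qquad\delta F=O(2^J),\qquad\delta k=O(E\langle s\rangle).$$

To estimate $B_j$, write

$$Q_j\frac{\chi(\sigma_j+s)}{\chi(\sigma_j)}=\frac{3\sigma_j}{2w}\Big(1-\frac s{w+2\mathrm i\omega_j}\Big)\Big(1+\frac{(2\sigma_j+1)s+s^2}{\chi(\sigma_j)}\Big). \tag{13}$$

For $|s|\le\omega_j$, this equals $\frac3{2w}(\mathrm i\omega_j+O(\langle s\rangle))$, and the averaging removes $\mathrm i\omega_j$. For $|s|>\omega_j$, it is $O(|s|^2/\omega_j)$. Hence $B_j=O(\langle s\rangle^2)$ in all cases. Expanding (13) as $J\to\infty$ also gives

$$B_J\to\frac3{2w}\Big(1+\frac32s\Big)$$

uniformly on bounded sets.

*Step 3: location of the zeros.* By Step 2 and (5), $\mathcal D(s)=(s+3)^3+O(\langle s\rangle^2)$ for $J\ge J_0(\eta)$. All zeros in $\operatorname{Re}s\ge-1$ thus lie inside a fixed disk. On the part of that disk in this half-plane, $\mathcal D=\mathcal D_\infty+O(\eta)+o(1)$ as $J\to\infty$, where

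$$\begin{aligned}
\mathcal D_\infty(s)&=(s+3)^3-\frac{243(s+4)(3s+2)}{8(s+3)(2s+3)}\\
&=\frac{s\,(16s^4+216s^3+1152s^2+2295s+486)}{8(s+3)(2s+3)} .
\end{aligned}$$

The quartic has positive coefficients, and

$$216\cdot1152\cdot2295>16\cdot2295^2+216^2\cdot486 .$$

By the Routh–Hurwitz criterion, its roots satisfy $\operatorname{Re}s<-s_0$ for some $s_0\in(0,1)$. For small $\eta$ and large $J$, Rouché's theorem shows that $\mathcal D$ has exactly one zero in $\operatorname{Re}s>-s_0$, counted with multiplicity. That zero is $s=0$. □

### A.5 Proof of Lemma 4

We use the standard martingale and Gronwall argument for fluid limits (see Darling and Norris [2008]). Implied constants may now depend on $J$, but not on $n$, $\mu$, $\epsilon$, or the good initial state.

*Step 1: constants.* Choose $\delta_0$ so that $\|Z-Y_*\|\le\delta_0$ implies $(q,r)\in\mathcal N_\delta$ and $\dot r/r=-S/R\ge0.9$. By Lemma 3, there are $\delta_1\le\delta_0$ and an integer $T_0\ge4$ such that every solution $Y(\tau)$ of (6) with $R(0)=1$ and $\|Y(0)-Y_*\|\le\delta_1$ satisfies

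$$\|Z(\tau)-Y_*\|\le\delta_0/2\ \text{ on }[0,T_0],\qquad\|Z(T_0)-Y_*\|\le\delta_1/2 .$$

These solutions fill a compact set. Choose $\delta_2>0$ so that moving a point of this set by at most $\delta_2$ changes $Z$ by at most $\delta_1/2$ and $r$ by at most ten percent. The vector field (6) is Lipschitz on the resulting neighborhood.

Start (2) from a good state, and let $r_0:=r(x_0)$ and $\hat Y_t:=\mathcal T_{-\log r_0}Y_t$. Let $Y(\tau)$ solve (6) from $\hat Y_0$. Let $t_*$ be the first time at which $\|\hat Y_t-Y(t/n)\|>\delta_2$, capped at $nT_0$.

*Step 2: the entries stay small.* The leftover entries remain zero. For $t<t_*$, the iterate is in the tube, so $\nabla f(x_t)$ is $kPx_t$ plus a combination of the $u_l$ with coefficients $O(r_0)$. We have $\|Px\|_\infty\le\|x\|_\infty$ and $\epsilon\le r_0/n$. For $\mu\le1/30$, (1) therefore gives

$$\|\hat g(x_t)\|_\infty\le\tfrac13\|x_t\|_\infty+C_2r_0/\sqrt n,$$

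where $C_2$ does not depend on $\Lambda$. Set

$$\psi_t:=\max\big\{\|x_t\|_\infty+3C_2r_0/\sqrt n,\ 3\|h_t\|_\infty\big\}.$$

Then $3\|h_{t+1}\|_\infty\le\psi_t$, and hence $\psi_{t+1}\le(1+\frac1{3n})\psi_t$. Choosing $\Lambda\ge C_2$, we obtain

$$\max\{\|x_t\|_\infty,\|h_t\|_\infty\}\le6e^{T_0/3}\Lambda r_0/\sqrt n\qquad(t\le t_*). \tag{14}$$

*Step 3: drift and fluctuations.* With $d:=\hat g-h$, one iteration changes the statistics by

$$\begin{aligned}
q_+-q&=-v_+/n, & R_+-R&=-\tfrac2n\langle Px,h_+\rangle+U_+/n^2,\\
v_+-v&=d^iq(e_i), & S_+-S&=d^i(Px)^i-U_+/n,\\
N_+-N&=(\hat g^i)^2-(h^i)^2, & U_+-U&=2d^i(Ph)^i+(d^i)^2/K .
\end{aligned}$$

By (14), the increments of $\hat Y_t$ are $O(1/n)$ for $t<t_*$. Also, $\|\hat g(x_t)-\nabla f(x_t)\|=O((\mu+n^{-1/2})r_0)$. Averaging over $i$ shows that $n$ times the conditional mean increment equals the vector field (6) at $\hat Y_t$, up to $O(\mu+n^{-1/2})$.

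Let $\mathcal M_t$ be the sum of the centered increments, stopped at $t_*$. The discrete Gronwall inequality gives

$$\max_{t\le t_*}\|\hat Y_t-Y(t/n)\|\le C_3\Big(\max_t\|\mathcal M_t\|+\mu+n^{-1/2}\Big).$$

This martingale has at most $nT_0$ increments, each of size $O(1/n)$. Apply the Azuma–Hoeffding inequality to each coordinate. For large $n$, it gives $\max_t\|\mathcal M_t\|\le\delta_2/(2C_3)$ with probability at least $1-e^{-\bar cn}$.

On this event, for small $\mu$ and large $n$, the deviation never exceeds $\delta_2$, so $t_*=nT_0$. Step 1 then yields the stated growth of $r(x_t)$ and $\|Z_{nT_0}-Y_*\|\le\delta_1$. Finally,

$$r(x_{nT_0})\ge e^{0.8T_0}r_0\ge6e^{T_0/3}r_0 ,$$

so (14) shows that the final state is good.

*Step 4: a good state exists.* Choose orthonormal vectors $p_1,p_2\in\operatorname{ran}P$ with entries $O(n^{-1/2})$, and choose $r\ge n\epsilon$. Give $x$ and $h$ the components $q_j=a_jr^{\sigma_j}$ and $v_j=-\sigma_ja_jr^{\sigma_j}$ along $u_1,\dots,u_{2J}$. Add $rp_1$ to $x$, and add $r(-p_1+\frac32p_2+\varrho u_{2J+1})$ to $h$, where

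$$\varrho^2:=\frac{G_0}3-\frac{13}4-\sum_j|\sigma_j|^2a_j^2 .$$

This number is positive for large $J_0$, by (5). The resulting state has $Z=Y_*$, entries $O(r/\sqrt n)$, and $\|x\|^2=r^2(1+\sum_ja_j^2)\le\frac94r^2$. It is good once $\Lambda$ is chosen large enough in Step 2. □
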